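# Sequential Source Sampling for Nonparametric Classification: Minimax Rate and Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior drift model of Cai and Wei measures the worth of a source by its relative signal exponent and treats the sample size of each source as given. We ask what can be achieved when a budget is spent sequentially on $m$ sources whose exponents are unknown.

We determine the minimax rate up to logarithmic factors. Even with no target data, the rate of an oracle who knows the best source remains attainable until $m$ reaches an explicit power of the budget. Beyond that point a nonparametric testing rate takes over. If the useful sources rank items by difficulty roughly as the target does, a third regime appears, in which the source and target sample sizes multiply. One data-driven design attains all these rates. In contrast, fixed allocations lose a power of the budget. So does every procedure that ends by selecting a single source, even if the selection is made with full knowledge of the target distribution.

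## 1. Introduction

People who can choose their teachers rarely divide their attention evenly. They try several and return to those from whom they learn most. A statistician who buys labels from crowd workers or vendors faces the same choice, usually with little trusted data on which to compare them. The theory of transfer learning says much about the value of a source sample already collected, and much less about which source to sample next.

One line of work takes the samples as given. Cai and Wei (2021) found the minimax rate for classification under posterior drift with one or several sources. Their results have been extended to smooth sources (Liu, Li and Shang, 2020), more flexible source–target relations (Reeve, Cannings and Samworth, 2021), unreliable sources (Fan, Gao and Klusowski, 2023) and privacy constraints (Auddy, Cai and Chakraborty, 2024). With many sources of unknown quality, adaptation can be impossible (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026).

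A second line lets the learner choose the samples. Hanneke and Kpotufe (2019) balance the costs of one source and the target for VC classes. Chen, Jamieson and Du (2022) and Xu and Tewari (2022) schedule source tasks in linear models. In crowdsourcing, workers are selected by their agreement on shared items (Donmez, Carbonell and Schneider, 2009) or by their accuracy on items with known answers (Zhou, Chen and Li, 2014). To our knowledge, the sequential choice of sources has not been studied under nonparametric posterior drift, where no item is seen twice and no answer is known.

In that model, a source $P$ has relative signal exponent $\gamma$ with respect to the target $Q$ if $\eta_P-\frac12$ and $\eta_Q-\frac12$ never have opposite signs and $|\eta_P-\frac12|\gtrsim|\eta_Q-\frac12|^\gamma$. Suppose that $\eta_Q$ is $\beta$-Hölder on $[0,1]^d$ and has margin exponent $\alpha$, and put $D=d/\beta$. With $n_P$ source and $n_Q$ target observations, Cai and Wei showed that the minimax excess risk is of order $(\delta_P\wedge\delta_Q)^{1+\alpha}$, where

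$$\delta_P=n_P^{-\frac1{2\gamma+D}},\qquad \delta_Q=n_Q^{-\frac1{2+D}}.$$

Now suppose that there are $m$ sources. An unknown $k$ of them have exponent $\gamma$. The others never point the wrong way, but each may be strong in some places and pure noise in others. The learner has $n_P$ draws in total and decides after each draw where to take the next. An even split gives the good sources only $\nu=kn_P/m$ draws. How much of the remaining budget can be recovered?

The answer involves two further quantities,

$$\delta_{PP}=\nu^{-\frac2{4\gamma+\alpha+D}},\qquad \delta_{PQ}=(\nu n_Q)^{-\frac1{2\gamma+2+\alpha+D}}.$$

Under the conditions of Section 3, the minimax rate is $\delta_*^{1+\alpha}$ up to logarithmic factors, where

$$\delta_*=1\wedge\delta_Q\wedge\big\{\delta_P\vee(\delta_{PP}\wedge\delta_{PQ})\big\}.\tag{1}$$

In particular, with one good source and no target data, the oracle rate survives up to

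$$m=n_P^{\frac{d-\alpha\beta}{2(2\gamma\beta+d)}},$$

and this exponent is sharp.

One might expect to reach this rate by testing the sources and then training on the winner. We prove that this strategy fails: it cannot improve on the even-split rate by any power of $n_P$. Our procedure instead alternates between learning from a shrinking list of sources and comparing them on the region that is still undecided. It needs no knowledge of $\alpha$, $\beta$, $\gamma$ or $k$.

Section 2 sets up the model and Section 3 gives the minimax rate. Section 4 constructs the procedure, and Section 5 shows that the two simpler strategies are suboptimal. Section 6 discusses what remains open. All proofs are in Section 7.

## 2. Problem Formulation

### 2.1. Notation and definitions

Labels are coded as $\pm1$. Put $P_0=Q$ and $g_i(x)=\mathbb E_{P_i}(Y\mid X=x)=2\eta_{P_i}(x)-1$ for $0\le i\le m$. The excess risk of a classifier $\hat f$ is

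$$\mathcal E_Q(\hat f)=\int|g_0|\,\mathbb I\{\hat f g_0<0\}\,dQ_X .$$

We write $B(x,r)$ for a Euclidean ball and $\lambda$ for Lebesgue measure. Negative powers of zero equal $\infty$. Throughout, $n=n_P+n_Q\ge2$ and $L=\lceil\log_2n\rceil$. Constants $c,C>0$ may change from line to line and never depend on $n_P,n_Q,m$ or $k$.

### 2.2. Posterior drift with sequentially sampled sources

Fix $0<\beta\le1$, $0\le\alpha\le D$, $\gamma>0$ and $1\le k\le m$.

**Definition 1 (Parameter Space).** The class $\Pi$ consists of the tuples $(P_1,\dots,P_m,Q)$ with the following properties.

1. All covariate distributions have the same support $\Omega\subset[0,1]^d$ and have densities in $[\mu_-,\mu_+]$ on it, where $\mu_->0$. Moreover, $\lambda(\Omega\cap B(x,r))\ge c_\mu\lambda(B(x,r))$ for $x\in\Omega$ and $r\le r_\mu$.
2. $|g_0(x)-g_0(x')|\le C_\beta\|x-x'\|^\beta$ on $\Omega$.
3. $Q_X(|g_0|<t)\le C_\alpha t^\alpha$ for all $t>0$.
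4. $g_ig_0\ge0$ on $\Omega$ for every $i$.
5. There are $k$ sources, called *good*, with $|g_i|\ge C_\gamma|g_0|^\gamma$ on $\Omega$.

These are the assumptions of Cai and Wei, with the strength requirement imposed on only $k$ unspecified sources. No source is assumed smooth.

**Definition 2 (Ordered Sources).** Fix $C_0\ge1$. The subclass $\Pi_{\rm ord}\subset\Pi$ requires in addition that each of the $k$ good sources satisfy, for $x,x'\in\Omega$,

$$|g_0(x)|\le|g_0(x')|\quad\Longrightarrow\quad|g_i(x)|\le C_0|g_i(x')|.\tag{2}$$

**Remark 1.** Condition (2) holds if $\eta_{P_i}=\phi_i(\eta_Q)$ for an increasing link with $\phi_i(1-u)=1-\phi_i(u)$. This is the symmetric case of the link model with which Cai and Wei motivate their definition. It also holds under the mutual relative signal exponent condition of Liu, Li and Shang (2020). We use (2) only to obtain the term $\delta_{PQ}$.

A *sequential procedure* receives $n_Q$ independent observations from $Q$ and makes at most $n_P$ requests. Each request names a source and returns a fresh pair $(X,Y)$ from it. The choice may depend on all earlier data and on independent randomization. The procedure chooses sources but not covariates, and it finally outputs a classifier.

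## 3. Minimax Rate of Convergence

Alongside (1), define

$$\delta_{**}=1\wedge\delta_Q\wedge(\delta_P\vee\delta_{PP}).$$

A tilde indicates that $(n_P,n_Q)$ has been replaced by $(\tilde n_P,\tilde n_Q)=(n_P,n_Q)/L^6$. For example, $\tilde\nu=k\tilde n_P/m$.

**Theorem 3.1 (Upper Bound).** *Suppose that $4\gamma+D>2$, which always holds when $d\ge2$. The procedure $\hat f_a$ of Section 4 satisfies*

$$\sup_{\Pi_{\rm ord}}\mathbb E\,\mathcal E_Q(\hat f_a)\le C\tilde\delta_*^{\,1+\alpha},\qquad \sup_{\Pi}\mathbb E\,\mathcal E_Q(\hat f_a)\le C\tilde\delta_{**}^{\,1+\alpha}.$$

For all lower bounds we assume that $\mu_-\le1$, $\mu_+\ge2$ and $r_\mu\le1$, and that $c_\mu$ is small enough and $C_\alpha$ large enough in terms of the other constants. Some restriction is needed, since $\Pi$ is empty when $C_\alpha<1$.

**Theorem 3.2 (Lower Bound).** *Every sequential procedure $\hat f$ satisfies*

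$$\sup_{\Pi_{\rm ord}}\mathbb E\,\mathcal E_Q(\hat f)\ge c\,\delta_*^{1+\alpha}.$$

Thus $\delta_*^{1+\alpha}$ is the minimax rate over $\Pi_{\rm ord}$, up to logarithms, for all $n_P,n_Q,m,k$. It is also the rate over $\Pi$ whenever $\delta_*=\delta_{**}$. This includes the case $n_Q=0$, and more generally the cases $\delta_{PP}\le\delta_P\vee\delta_{PQ}$ and $\delta_Q\le\delta_P$.

Several features of the rate deserve comment.

- **When the search is free.** Suppose that $\delta_P<\delta_Q\wedge1$. The hardest oracle problem consists of about $N=\delta_P^{\alpha-D}$ small regions with unknown labels. By (1), $\delta_*=\delta_P$ exactly when
$$m/k\le\sqrt N\ \vee\ n_Q\delta_P^{2+\alpha}.$$
Learning all $N$ labels from a source costs $\sqrt N$ times as much as detecting that the source carries information about them. This is the familiar gap between estimation and testing (Ingster and Suslina, 2003; see also Kong and Valiant, 2018).

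- **The samples can be complements.** A target sample too small to determine these labels can still help to locate the good sources. Take $d=4$, $\beta=\gamma=1$, $\alpha=0$, $k=1$, $m=n_P^{1/2}$ and $n_Q=n_P^{3/4}$. Either kind of data alone gives the rate $n_P^{-1/8}$, while together they give $n_P^{-5/32}$ over $\Pi_{\rm ord}$. Effective sample sizes therefore no longer add. Multiplicative rates arise by a different mechanism under singular covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026). The product here is closer to the one in likelihood-free testing (Gerber and Polyanskiy, 2024).

- **The role of the margin.** The testing advantage disappears at $\alpha\beta=d$, where $N=1$. There (1) reduces to $1\wedge\delta_Q\wedge\nu^{-1/(2\gamma+D)}$.

## 4. Data-driven Adaptive Design

The procedure works on partitions of increasing cell size. Given a set of pilot covariates and a scale $h$, choose a maximal $h$-separated subset of them as centres. The *cell* of a centre $z$ consists of the points of $B(z,2h)$ whose nearest centre is $z$, with ties broken in a fixed way. Let $\mathcal C_h$ be the collection of these cells.

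For a batch $Z$ of observations from one distribution, let $N_A(Z)$ be the number of covariates in a cell $A$, and $S_A(Z)$ the sum of their labels. Put $T=100L+1$. The batch *certifies* $A$, with the sign of $S_A(Z)$, if

$$S_A(Z)^2>TN_A(Z).$$

This is a version of Cai and Wei's signal-to-noise stopping rule. A cell keeps the first sign it receives. A cell of the current scale is *open* if it intersects no cell certified so far, at any scale.

Sources are compared only on the set $U\subset\mathcal C_h$ of open cells. For batches $Z,Z'$ of sizes $b,b'$, define their agreement by

$$W(Z,Z')=\frac1{bb'h^d}\sum_{A\in U}S_A(Z)S_A(Z'),$$

with $W=0$ if a batch is empty.

**Algorithm 1.** Put $R=n_P/(8L^3)$ and $b_Q=\lfloor n_Q/(3TL^2)\rfloor$. Use $\lfloor n_P/2\rfloor$ draws from source 1 and $\lfloor n_Q/3\rfloor$ target observations as the pilot. Set aside another $\lfloor n_Q/3\rfloor$ target observations as a batch $Z_0$.

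For $h=2^{-L},2^{-L+1},\dots,\frac12$, first certify cells of $\mathcal C_h$ with $Z_0$. Then run one round for each power of two $M\in[8,R/T]$, in decreasing order:

- *Step 1 (List).* In the first round of the scale, list $M$ independent uniform indices from $\{1,\dots,m\}$. In later rounds, list the $M/2$ survivors of the previous round and $M/2$ new independent uniform indices. Repeated entries are allowed.
- *Step 2 (Learn).* Put the list in uniformly random order. Draw a batch of size $\lfloor R/j\rfloor$ from the $j$th entry, and certify cells of $\mathcal C_h$ with each batch.
- *Step 3 (Score).* Let $b=\lfloor R/(MT)\rfloor$. Take $T$ unused target batches $Z_l^Q$ of size $b_Q$. From each entry draw $2T$ new batches $Z_l,Z_l'$ of size $b$. Its *self score* is the median of $W(Z_l,Z_l')$ over $l\le T$. Its *target score* is the median of $W(Z_l,Z_l^Q)$.
- *Step 4 (Keep).* The survivors are the $M/8$ entries with the highest self scores and the $M/8$ with the highest target scores, counted with repetition.

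*Output.* Let $\hat f_a(x)$ be the sign of a certified cell $A$ that minimizes $\sup_{y\in A}\|y-x\|$, or $+1$ if no cell is certified.

There are at most $L^2$ rounds, each using at most $4RL$ source draws and $Tb_Q$ target observations. Both budgets are therefore respected.

**Remark 2.** The shrinking list follows sequential halving (Karnin, Koren and Somekh, 2013). Halving alone is not enough, because a source that is very strong on a few cells can outscore a good source. Step 2 deals with this. Any cell on which the listed sources are strong *on average* gets certified, however unevenly that strength is shared among them. On the cells that remain, a good source must then stand out from most of the list.

## 5. Fixed Allocation and Single-Source Selection

We first record the limit for designs that do not react to the data.

**Theorem 5.1 (Fixed Allocation).** *If the requests do not depend on the data, then*

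$$\sup_{\Pi_{\rm ord}}\mathbb E\,\mathcal E_Q(\hat f)\ge c\big(1\wedge\delta_Q\wedge\nu^{-\frac1{2\gamma+D}}\big)^{1+\alpha}.$$

A *selection procedure* makes $n_P$ sequential requests and then names one source $\hat\imath$. Its classifier is $\mathcal A(P_{\hat\imath})$, where $\mathcal A$ is any possibly randomized map from distributions to classifiers. This allows unlimited training data from the chosen source at no charge.

**Theorem 5.2 (Single-Source Selection).** *Let $k=1$, $\alpha\beta<d$, $0<\epsilon<1$ and $2\le m\le n_P^{1-\epsilon}$. For all sufficiently large $n_P$, every selection procedure satisfies*

$$\sup_\Pi\mathbb E\,\mathcal E_Q\big(\mathcal A(P_{\hat\imath})\big)\ge c_\epsilon\,(n_P/m)^{-(1+\epsilon)\frac{1+\alpha}{2\gamma+D}}.$$

*This holds even if the requests and $\hat\imath$ may depend on the distribution $Q$ itself.*

Take $n_Q=0$, $k=1$, $\alpha\beta<d$ and $m=n_P^a$ with $0<a<1$. For small $\epsilon$, both bounds exceed the upper bound of Theorem 3.1 by a power of $n_P$. In particular, for small $a$ one can match the oracle rate up to logarithms, although one cannot reliably name a source that would deliver it alone.

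## 6. Discussion

Under posterior drift, searching for a good source costs about as much as testing the candidates, provided that learning and searching are interleaved. The logarithmic factors in Theorem 3.1 have not been optimized.

Two parameter ranges are not settled here. The first is the class $\Pi$ when $\delta_*<\delta_{**}$. Without (2), the local averages of a good source and of the target can be strongly negatively correlated near the decision boundary, and our analysis of the target score fails. The second is the corner $4\gamma+D\le2$, which requires $d=1$, $\beta>\frac12$ and $\gamma\le\frac14$. The lower bound holds in both ranges.

Algorithm 1 does not use $k$ or $\gamma$. For sources with exponents $\gamma_{(1)}\le\dots\le\gamma_{(m)}$, Theorem 3.1 therefore applies to every admissible pair $(k,\gamma_{(k)})$. We do not claim optimality for a prescribed full list of exponents, since mediocre sources might serve as references for finding better ones.

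## 7. Proofs

### 7.1. Proof of Theorem 3.1

A cell of $\mathcal C_h$ with centre $z$ has diameter at most $4h$ and contains the open ball of radius $h/2$ about $z$. Its mass under every $P_{i,X}$ therefore lies in $[ch^d,Ch^d]$. At a given scale, with current open set $U$, write

$$u_{iA}=h^{-d}\int_Ag_i\,dP_{i,X},\qquad\langle u_i,u_{i'}\rangle=h^d\sum_{A\in U}u_{iA}u_{i'A},\qquad v=h^d|U|.$$

The following three lemmas hold simultaneously, at all scales and rounds, on an event of probability at least $1-Cn^{-2}$. They are proved in Section 7.4.

**Lemma 7.1 (Certification Bound).** *If $g_0$ has a strict constant sign on $A\cap\Omega$, then $A$ is not certified with the opposite sign. If a certification batch of size $b'$ from $P_i$ fails to certify $A\in\mathcal C_h$, then $u_{iA}^2\le CL/(b'h^d)$.*

**Lemma 7.2 (Average Signal Bound).** *After Step 2 with list $i_1,\dots,i_M$, every open cell satisfies*

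$$\max_ju_{i_jA}^2\le\frac{CLM}{Rh^d},\qquad\frac1M\sum_ju_{i_jA}^2\le\frac C{\tilde n_Ph^d}.$$

**Lemma 7.3 (Score Bound).** *The self score of an entry $i$ is within $C\{v/(b^2h^d)\}^{1/2}$ of $\langle u_i,u_i\rangle$. If $b_Q\ge1$, its target score is within $C\{v/(bb_Qh^d)\}^{1/2}$ of $\langle u_i,u_0\rangle$.*

**Choice of scale.** Let $\tilde\delta$ be $\tilde\delta_*$ or $\tilde\delta_{**}$, according to the class considered. Let $K$ be a large constant. The constants $c,C$ below do not depend on $K$. We may assume that $\tilde\delta$ is smaller than a constant depending on $K$, since otherwise the theorem is trivial. Then

$$\tilde\delta\ge\tilde\delta_P\wedge\tilde\delta_Q\ge(n/L^6)^{-1/D},\tag{3}$$

so $n$ is large. Also $\tilde\delta^{1+\alpha}\ge n^{-2}$, because $1+\alpha\le2D$. Events of probability $Cn^{-2}$ may therefore be ignored.

Put $t_h=2C_\beta(8h)^\beta$, so that $h^d\asymp t_h^D$. By (3), the algorithm uses a scale $h_0$ with

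$$K\tilde\delta\le\delta:=t_{h_0}\le2K\tilde\delta\le1,$$

and $nh_0^d\ge cKL^6$. Cover $\Omega$ by $Ch_0^{-d}$ balls of radius $h_0/2$ centred in $\Omega$. With probability at least $1-n^{-2}$, each contains a pilot point. Then $\mathcal C_h$ covers $\Omega$ for every $h\ge h_0$. It suffices to show that $\mathcal E_Q(\hat f_a)\le C\delta^{1+\alpha}$ on these events.

Call $A\in\mathcal C_h$ *strong* if $|g_0(x)|\ge t_h$ for some $x\in A\cap\Omega$, and *weak* otherwise. For such an $x$, the function $g_0$ has constant sign and $|g_0|\ge t_h/2$ on $B(x,8h)\cap\Omega$. Hence a strong cell has $|u_{0A}|\ge ct_h$, and $|u_{iA}|\ge ct_h^\gamma$ for good $i$. By the margin condition,

$$h^d\,\#\{\text{weak cells of }\mathcal C_h\}\le Ct_h^\alpha.\tag{4}$$

Let $U_h$ be the open set at the end of scale $h\ge h_0$. If the cell of $x$ is not in $U_h$, some certified cell lies in $B(x,8h)$, and so does the cell that determines $\hat f_a(x)$. Lemma 7.1 therefore gives

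$$|g_0(x)|\ge t_h\ \text{ and }\ \hat f_a(x)g_0(x)<0\quad\Longrightarrow\quad x\text{ lies in a strong cell of }U_h.\tag{5}$$

Points with $|g_0|<\delta$ contribute at most $C_\alpha\delta^{1+\alpha}$ to the risk.

One of the following cases holds, and only the first two occur for $\tilde\delta_{**}$.

1. $\tilde\delta=\tilde\delta_Q$.
2. $\tilde\delta\ge\tilde\delta_P\vee\tilde\delta_{PP}$.
3. $\tilde\delta_P\vee\tilde\delta_{PQ}\le\tilde\delta<\tilde\delta_Q\wedge\tilde\delta_{PP}$.

**Case 1.** Here $\tilde n_Q\delta^{2+D}\ge K$. By Lemma 7.1, $Z_0$ certifies every strong cell of scale $h_0$, and (5) gives the result.

**Preparation for Cases 2 and 3.** In both cases,

$$\tilde n_P\delta^{2\gamma+D}\ge K.\tag{6}$$

In Case 2, clearly $\tilde\nu\ge1$. In Case 3 we have $\tilde\nu\tilde n_Q\tilde\delta^{2\gamma+2+\alpha+D}\ge1$, while $\tilde n_Q\tilde\delta^{2+D}<1$ and $\tilde\nu\tilde\delta^{2\gamma+(\alpha+D)/2}<1$. Hence $\tilde\nu\ge1$ and $\tilde n_Q\ge1$, and so $b_Q\ge\tilde n_Q$ for large $n$.

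Let $M_0$ be the least power of two that is at least $Tm/k$. Then $R/(M_0T)\ge cL\tilde\nu$. For large $n$, a round of size $M_0$ therefore takes place at every scale, and $b\ge\tilde\nu$ in all rounds with $M\le M_0$. Except with probability $Le^{-T/2}$, at every scale the new entries of round $M_0$ include a good source. We obtain the following fact.

> **(S)** Suppose that at a scale $h\ge h_0$, every good entry survives in every round with $M\le M_0$. Then $U_h$ contains no strong cell.

Indeed, the last list, of size 8, then contains a good source. For a strong open cell, Lemma 7.2 would give $ct_h^{2\gamma}\le CL/(Rt_h^D)$, contradicting (6).

**Case 2.** Here $\tilde\nu^2\delta^{4\gamma+\alpha+D}\ge K$. Let $s$ be $h^d$ times the number of strong open cells, and let $\xi=\delta/t_h\le1$. We claim that at the end of each scale $h\ge h_0$,

$$s\le s_h:=\delta^\alpha\xi^{2\gamma+D/2}.\tag{7}$$

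We argue in increasing order of $h$. First, throughout scale $h$,

$$v\le s+C\delta^\alpha.\tag{8}$$

For $h\le16h_0$, this follows from (4). For $h\ge32h_0$, let $A$ be an open cell with centre $z$. The $h_0$-cell of any point of $\Omega\cap B(z,h/4)$ is contained in $A$, so it meets no certified cell and belongs to $U_{h_0}$. These balls are disjoint and have mass at least $ch^d$. Thus $v\le Ch_0^d|U_{h_0}|\le C\delta^\alpha$, by (4) and (7) at $h_0$.

Suppose that (7) fails at $h$. The open set only shrinks within a scale, so $s>s_h$ at every scoring step. By (8),

$$\frac vs\le C\xi^{-2\gamma-D/2},\qquad\frac{\sqrt v}s\le C\delta^{-\alpha/2}\xi^{-2\gamma-D/2}.$$

A good entry has $\langle u_i,u_i\rangle\ge ct_h^{2\gamma}s$. By Lemma 7.2 and Markov's inequality, all but fewer than $M/8$ entries have

$$\langle u_i,u_i\rangle\le\frac{Cv}{\tilde n_Pt_h^D}\le\frac{C\xi^{D/2}}{\tilde n_P\delta^{2\gamma+D}}\,t_h^{2\gamma}s\le\frac CK\,t_h^{2\gamma}s.$$

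For $M\le M_0$, Lemma 7.3 bounds the error of every self score by

$$\frac{C\sqrt v}{\tilde\nu\,t_h^{D/2}}\le\frac{C\,t_h^{2\gamma}s}{\tilde\nu\,\delta^{2\gamma+(\alpha+D)/2}}\le\frac C{\sqrt K}\,t_h^{2\gamma}s.$$

For large $K$, every good entry therefore survives. Then (S) gives $s=0$ at the end of the scale, a contradiction. This proves (7).

Assign each $x$ with $|g_0(x)|\ge\delta$ to the largest scale $h$ with $t_h\le|g_0(x)|$. Then $|g_0(x)|\le Ct_h$. By (5) and (7), these points contribute at most

$$C\sum_{h\ge h_0}t_hs_h=C\delta^{1+\alpha}\sum_{h\ge h_0}(\delta/t_h)^{2\gamma+D/2-1}\le C\delta^{1+\alpha}.$$

The last step uses $4\gamma+D>2$.

**Case 3.** Here $\tilde\nu\tilde n_Q\delta^{2\gamma+2+\alpha+D}\ge K$. Work at $h=h_0$ and put

$$\Phi=h^d\sum_{A\in U\text{ strong}}|u_{0A}|=\sum_{A\in U\text{ strong}}\int_A|g_0|\,dQ_X.$$

The corresponding sum over weak cells is at most $C_\alpha\delta^{1+\alpha}$. By (5), it suffices to show that $\Phi\le C_1\delta^{1+\alpha}$ at the end of the scale, for a constant $C_1\ge1$ chosen below. Suppose otherwise. Then $\Phi>C_1\delta^{1+\alpha}$ at every scoring step, and $v\le C\Phi/\delta$ by (4).

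For a good entry $i$, let

$$\theta_i=\inf\{|g_i(x)|:x\in\Omega,\ |g_0(x)|\ge\delta/2\}\ge c\delta^\gamma.$$

On strong cells, $u_{iA}u_{0A}\ge c\theta_i|u_{0A}|$. On weak cells where $g_0$ has a strict constant sign, $u_{iA}u_{0A}\ge0$. On every other cell, $|g_0|\le C_\beta(4h)^\beta\le\delta/2$, so (2) gives $|u_{iA}|\le C\theta_i$. For $C_1$ large enough, it follows that

$$\langle u_i,u_0\rangle\ge\theta_i(c\Phi-C\delta^{1+\alpha})\ge c\delta^\gamma\Phi.$$

By Lemma 7.2, Jensen's inequality and (6),

$$\frac1M\sum_j|\langle u_{i_j},u_0\rangle|\le\frac{C\Phi}{(\tilde n_P\delta^D)^{1/2}}\le\frac C{\sqrt K}\,\delta^\gamma\Phi.$$

Fewer than $M/8$ entries exceed eight times this bound. For $M\le M_0$, the error of every target score is at most

$$C\Big(\frac\Phi{\tilde\nu\tilde n_Q\delta^{1+D}}\Big)^{1/2}\le\frac{C\delta^\gamma\Phi}{(\tilde\nu\tilde n_Q\delta^{2\gamma+2+\alpha+D})^{1/2}}\le\frac C{\sqrt K}\,\delta^\gamma\Phi.$$

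So every good entry survives when $K$ is large. Then (S) gives $\Phi=0$ at the end of the scale, a contradiction. ∎

### 7.2. Proofs of Theorems 3.2 and 5.1

We combine a hypercube construction in the style of Audibert and Tsybakov (2007) with the hidden-arm argument of Auer et al. (2002).

**Construction.** For $0<h\le\frac12$, let $q=1\vee\lfloor h^{\alpha/D-1}/2\rfloor$ and $\ell=qh$. Then $h^{\alpha/D}/4\le\ell\le h^{\alpha/D}\wedge\frac12$. Divide $H=[0,\ell)^d$ into $N=q^d$ cubes of side $h$, and let $A_1,\dots,A_N$ be the concentric closed cubes of side $h/2$. All covariates are uniform on

$$\Omega=([0,1]^d\setminus H)\cup\bigcup_jA_j.$$

The density lies in $[1,2]$. The set $\Omega$ is a union of cubes of side at least $h/2$, and it fills a fraction $2^{-d}$ of each grid cube in $H$. It is therefore regular, with $c_\mu$ depending only on $d$.

Let $t=ah^\beta$ for a small constant $a$. For $\sigma\in\{-1,1\}^N$, define $Q_\sigma$ by

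$$g_0=\sigma_jt\ \text{ on }A_j,\qquad g_0(x)=t+a\operatorname{dist}(x,H)^\beta\ \text{ off }H.$$

Distinct pieces of $\Omega$ are at least $h/4$ apart, so the Hölder constant is at most $9a$. Choose $a$ so that $9a\le C_\beta$, $|g_0|\le1$ and $C_\gamma|g_0|^\gamma\le1$.

The set $\{|g_0|<y\}$ is empty for $y\le t$. For $t<y\le a$, it lies in a cube of side $\ell+(y/a)^{1/\beta}\le2(y/a)^{\alpha/d}$. Hence the margin condition holds once $C_\alpha\ge2^{d+1}a^{-\alpha}$.

Let $G_\sigma$ be the source with conditional mean $C_\gamma\operatorname{sign}(g_0)|g_0|^\gamma$. It is good and satisfies (2). Let $G_\circ$ agree with it off $H$ and have conditional mean zero on the cubes $A_j$. Note that $G_\circ$ does not depend on $\sigma$. Put

$$\theta=C_\gamma t^\gamma,\qquad w=Q_X(A_j)\asymp t^D,\qquad\text{so that }Nw\asymp t^\alpha.$$

Misclassifying a fraction $p$ of $\bigcup_jA_j$ costs $pNwt\asymp p\,t^{1+\alpha}$.

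**Lemma 7.4 (Information Bound).** *Let $\sigma$ be uniform. Let $\mathcal Z$ consist of $n_Q$ observations from $Q_\sigma$ and $r$ from $G_\sigma$, and define $\mathcal Z_\circ$ likewise with $G_\circ$ in place of $G_\sigma$. Put $\kappa=w(r\theta^2+n_Qt^2)$.*

*(i) Any randomized classifier based on $\mathcal Z$ misclassifies an expected fraction at least $(1-\sqrt{2\kappa})/2$ of $\bigcup_jA_j$.*

*(ii) The marginal laws satisfy $\mathrm{KL}(\mathcal Z\,\|\,\mathcal Z_\circ)\le2rNw\theta^2\kappa$.*

**Proof of Theorem 3.2.** Take $t=c_1\delta_*$ with $c_1$ small.

Suppose first that $\delta_*\le\delta_P$. Let the first $k$ sources equal $G_\sigma$ and the rest $G_\circ$. Any procedure can be simulated from $\mathcal Z$ with $r=n_P$. For small $c_1$ we have $\kappa\le1/32$, so its expected error fraction is at least $3/8$.

Otherwise $\delta_*\le1\wedge\delta_Q\wedge\delta_{PP}\wedge\delta_{PQ}$. Take $r=\lfloor8\nu\rfloor$. Since $\alpha\le D$,

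$$\nu\delta_*^{2\gamma+D}\le\nu\delta_*^{2\gamma+(\alpha+D)/2}\le1.$$

For small $c_1$ we therefore have $\kappa\le1/32$ and

$$2rNw\theta^2\kappa\le C\big(\nu^2t^{4\gamma+\alpha+D}+\nu n_Qt^{2\gamma+2+\alpha+D}\big)\le1/32.$$

By Pinsker's inequality, the laws of $\mathcal Z$ and $\mathcal Z_\circ$ are within $1/8$ in total variation.

Let $I$ be a uniform $k$-subset of the sources, independent of $\sigma$. Sources in $I$ equal $G_\sigma$ and the rest equal $G_\circ$. Consider a modified run of the procedure. It takes the target sample and the answers to the first $r$ requests to $I$ from $\mathcal Z$, and answers all other requests with fresh draws from $G_\circ$. Let $F$ be the event that it makes more than $r$ requests to $I$. The true and modified runs can be coupled to coincide outside $F$.

If $\mathcal Z$ is replaced by $\mathcal Z_\circ$, every answer comes from $G_\circ$, so the requests are independent of $I$. The expected number of requests to $I$ is then at most $\nu$, and $F$ has probability at most $1/8$. Hence $\mathbb P(F)\le1/4$ under $\mathcal Z$.

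By Lemma 7.4(i), the modified run has expected error fraction at least $3/8$. That of the true run is therefore at least $1/8$, and its Bayes risk is at least $ct^{1+\alpha}$. ∎

**Proof of Theorem 5.1.** Take $t=c_1(1\wedge\delta_Q\wedge\nu^{-1/(2\gamma+D)})$ and $r=\lfloor8\nu\rfloor$, so that $\kappa\le1/32$. Repeat the argument with the random set $I$. The requests are now independent of $I$ by assumption, so $\mathbb P(F)\le1/8$ without Lemma 7.4(ii). ∎

### 7.3. Proof of Theorem 5.2

We use the same construction together with moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Here $\nu=n_P/m\ge n_P^\epsilon$. Take $t=\nu^{-(1+\epsilon)/(2\gamma+D)}$ and $r=\lfloor8\nu\rfloor$, and fix an integer $J>2(1+\epsilon)/\epsilon$.

Let $\pi_0$ and $\pi_1$ be the $\mathrm{Bin}(J,\frac12)$ law conditioned to be even and odd, respectively. Their moments of order $p<J$ agree, because $\sum_l(-1)^l\binom Jl l^p=0$. Moreover, $\pi_0(\{0\})=2^{1-J}$ and $\pi_1$ is supported in $[1,J]$.

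Choose $\sigma$ and an index $I$ uniformly and independently. Source $i$ agrees with $G_\circ$ off $H$ and has $g_i=\sigma_j\theta V_{ij}$ on $A_j$. Given $\sigma$ and $I$, the $V_{ij}$ are independent, with law $\pi_1$ if $i=I$ and $\pi_0$ otherwise. For large $n_P$ we have $J\theta\le1$, and the tuple lies in $\Pi$ with source $I$ good.

**The good source is often missed.** Fix $\sigma$ and compare the laws of $r$ draws from one source under the two priors. Given the covariates, labels in different cubes are independent. If $A_j$ contains $e$ covariates, the density of their labels with respect to fair signs is

$$\mathbb E_V\prod_{l\le e}(1+\sigma_j\theta Vy_l).$$

Products of distinct $y_l$ are orthonormal. The difference of the two densities therefore has squared $L_2$ norm at most $\sum_{p\ge J}\binom ep(J\theta)^{2p}$.

Since $e\sim\mathrm{Bin}(r,w)$, we have $\mathbb E\binom ep\le(rw)^p/p!$. Put $z=rwJ^2\theta^2\le C\nu^{-\epsilon}$. Summing over cubes, the total variation distance is at most

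$$N\Big(\sum_{p\ge J}\frac{z^p}{p!}\Big)^{1/2}\le Nz^{J/2}\le C\nu^{1+\epsilon-\epsilon J/2}\le\frac18$$

for large $n_P$.

Let $F$ be the event that $\hat\imath=I$ or that $I$ receives more than $r$ requests. It depends on source $I$ only through its first $r$ draws. If source $I$ also had prior $\pi_0$, the run would be independent of $I$, even for a procedure that knows $\sigma$. Then $F$ would have probability at most $1/m+1/8$. Under the actual prior it follows that $\mathbb P(F)\le3/4$, so $\mathbb P(\hat\imath\ne I)\ge1/4$.

**Every other source is inadequate.** Condition on the randomization of $\mathcal A$ and fix $i\ne I$. Given $P_i$, the signs $\sigma_j$ with $V_{ij}=0$ are independent and fair. Consider the number of cubes on at least half of which $\mathcal A(P_i)$ errs. It stochastically dominates $\mathrm{Bin}(N,2^{-J})$, so it is at least $2^{-J-1}N$ except with probability $\exp(-2^{-J}N/8)$.

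Since $\alpha<D$, the number $N\asymp t^{\alpha-D}$ is at least a positive power of $n_P$. By a union bound, the last conclusion holds for all $i\ne I$ with probability at least $7/8$. With probability at least $1/8$, the selected classifier therefore has excess risk at least $2^{-J-2}Nwt\ge c_\epsilon t^{1+\alpha}$. ∎

### 7.4. Proofs of the lemmas

For Lemmas 7.1–7.3 we condition on the pilot. There are at most $n$ cells at each scale, at most $n+1$ certification batches, at most $2n$ scores and at most $L^2$ rounds. Each exceptional event below has conditional probability at most $Cn^{-10}$. A union bound then gives total probability at most $Cn^{-2}$.

**Proof of Lemma 7.1.** Suppose that $g_0>0$ on $A\cap\Omega$. Every label in $A$ then has nonnegative conditional mean. Hoeffding's inequality, applied given the covariates, yields $\mathbb P(S_A<-\sqrt{TN_A})\le e^{-T/2}$. The other sign is symmetric.

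For the second claim, put $\Lambda=b'h^d$. Since $|u_{iA}|\le C$, we may assume that $\Lambda\ge L$. Bernstein's inequality gives

$$N_A\le C\Lambda,\qquad|S_A-\Lambda u_{iA}|\le C\sqrt{L\Lambda},$$

except with probability $Cn^{-10}$. If $S_A^2\le TN_A$, it follows that $\Lambda|u_{iA}|\le C\sqrt{L\Lambda}$. ∎

**Proof of Lemma 7.2.** By Lemma 7.1, there is $\tau=CL/(Rh^d)$ such that every open cell satisfies $u_{i_jA}^2\le j\tau$ for all $j$. This gives the first bound.

Fix the list before it is shuffled, a cell $A$, and a power of two $J\le M$. Suppose that more than a fraction $T/J$ of the entries have $u_{iA}^2>J\tau$. Then one of them falls in the first $J$ positions except with probability $e^{-T}$, and $A$ is not left open. Thus, for every open cell and every such $J$, this fraction is at most $T/J$. Summing over the ranges $(J\tau,2J\tau]$ gives

$$\frac1M\sum_ju_{i_jA}^2\le\tau+\sum_J2J\tau\cdot\frac TJ\le CL^2\tau\le\frac C{\tilde n_Ph^d}.\qquad∎$$

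**Proof of Lemma 7.3.** Condition on everything before Step 3. For independent batches from $P_i$ and $P_{i'}$, the statistic $W$ is the average over all $bb'$ pairs of the kernel

$$h^{-d}yy'\,\mathbb I\{x,x'\text{ lie in the same open cell}\}.$$

Its mean is $\langle u_i,u_{i'}\rangle$. Given $(x,y)$ with $x\in A\in U$, the kernel has conditional mean $yu_{i'A}$. Its second moment is at most $C|U|$. The Hoeffding decomposition therefore gives

$$\operatorname{Var}W\le C\Big(\frac{\langle u_{i'},u_{i'}\rangle}b+\frac{\langle u_i,u_i\rangle}{b'}+\frac v{bb'h^d}\Big).$$

By Chebyshev's and Hoeffding's inequalities, the median of $T$ independent copies is within $2\sqrt{\operatorname{Var}W}$ of the mean, except with probability $e^{-T/8}$.

On open cells, Lemma 7.2 gives $u_{iA}^2\le C/(bh^d)$ for every listed source. Lemma 7.1 applied to $Z_0$ gives $u_{0A}^2\le C/(b_Qh^d)$. For both scores, the first two variance terms are thus at most a constant times the third. ∎

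**Proof of Lemma 7.4.** The Kullback–Leibler divergence of a random sign with mean $u$ from a fair sign lies between $u^2/2$ and $u^2$. Let $\sigma_{-j}$ denote the signs other than $\sigma_j$. Independence of the signs gives the mutual information bound

$$\mathrm I(\sigma_j;\mathcal Z)\le\mathrm I(\sigma_j;\mathcal Z\mid\sigma_{-j})\le\kappa.$$

The second inequality follows by comparison with the law in which all labels on $A_j$ are fair. Hence $\mathbb E[\mathbb E(\sigma_j\mid\mathcal Z)^2]\le2\kappa$. By Jensen's inequality, the same holds with $\mathcal Z$ replaced by any part of it.

At a point of $A_j$, the error probability of any classifier is at least $\frac12\{1-\mathbb E|\mathbb E(\sigma_j\mid\mathcal Z)|\}$. This proves (i).

For (ii), reveal the target sample first, since it has the same law in both experiments. Then reveal the source observations one at a time. In $\mathcal Z$, a new covariate is independent of $\sigma$ and of the past. If it falls in $A_j$, its label has conditional mean $\theta\,\mathbb E(\sigma_j\mid\text{past})$, whereas in $\mathcal Z_\circ$ that label is fair. Off $H$ the two conditional laws agree. Each of the $r$ terms in the chain rule is therefore at most $Nw\theta^2\cdot2\kappa$. ∎
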